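\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,url}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\xx}{\bm{x}}
\newcommand{\Nproj}{\texttt{Nproj}}
\newcommand{\Proineq}{\texttt{Proineq}}
\DeclareMathOperator{\lc}{lc}
\DeclareMathOperator{\discrim}{discrim}
\DeclareMathOperator{\zero}{Zero}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}{Example}[section]

\title{\textbf{A Short Proof of the Semi-definiteness Criterion\\ for the Simplified CAD Projection}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f(x_1,\ldots,x_n)$, $n\ge2$, be a squarefree real polynomial of positive degree in $x_n$. Han, Jin and Xia reduced the semi-definiteness of $f$ to two tasks: deciding the semi-definiteness of the odd-multiplicity factors of its leading coefficient and its discriminant, and testing one univariate polynomial over each open region cut out by the remaining factors. We give a short, self-contained proof of this criterion, in both its local and its global form and under the original hypotheses. The main step is one small translation of a broken line whose edges are parallel to the coordinate axes. The proof needs no delineability theorem, no theorem on the common zeros of coprime polynomials and no change of coordinates.

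\medskip\noindent
\emph{Key words:} CAD projection, semi-definiteness, discriminant, polynomial inequalities.
\end{abstract}

\section{Introduction}

Write $\xx_n=(x_1,\ldots,x_n)$. The theorem studied in this paper serves to solve the following problem.

\medskip
\textbf{Problem 1.} Decide whether a given $f\in\R[\xx_n]$ is nonnegative on $\R^n$.
\medskip

The cylindrical algebraic decomposition (CAD) of Collins \cite{Collins} solves Problem 1 by eliminating one variable at a time. Its cost depends heavily on the projection operator, which was made smaller by Hong \cite{Hong}, McCallum \cite{Mc88,Mc98} and Brown \cite{Brown}; see \cite{MBM} for recent work on the underlying theory. McCallum \cite{Mc93} and Strzebo\'nski \cite{Str} showed that cells of full dimension suffice for strict inequalities, and hence for Problem 1.

Han, Jin and Xia \cite{HJX} introduced an operator \Nproj\ designed for this problem. For a squarefree $f$ of positive degree in $x_n$, it splits the irreducible factors of the leading coefficient and of the discriminant into two groups. Factors of odd multiplicity only have to be tested for semi-definiteness, one at a time. The other factors alone determine the decomposition of $\R^{n-1}$. The main theorem of \cite{HJX} justifies this reduction. It has a local form (Theorem 34) and a global form (Theorem 35), in the numbering of the arXiv version. The method was extended in \cite{HDX,HDHX}, where the underlying connectedness results are quoted from \cite{HJX}. We know of no other proof of the criterion.

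The original proof first shows that the common zeros of two coprime polynomials cannot disconnect a connected open set (Theorem 29, with Lemmas 7--10). To do so, it covers a path by balls, changes coordinates in each ball, moves a segment off the zeros of a resultant, and joins the pieces. Two separate arguments then give a result on the signs of factors and a result on the zeros of a semi-definite polynomial (Propositions 30 and 32). These are combined with a sign rule for discriminants (Lemmas 12 and 13) and with delineability (Theorem 33), which is taken from the open-cell case of the theorems of McCallum and Brown.

Our proof rests on the fact that \emph{a real polynomial in one variable changes sign at a simple real root}. We use it on lines parallel to the axes of $\R^{n-1}$, and again on the fibres over $\R^{n-1}$. The first use gives Proposition \ref{prop:key}, which replaces Theorem 29 and both propositions derived from it. The second use replaces delineability: the fibres that matter have no real roots, so there are no root functions to follow. The whole proof of the local criterion consists of Proposition \ref{prop:key} and Theorem \ref{thm:local}, together with three textbook lemmas whose proofs are included.

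Several ingredients come from earlier work. The plan of combining connectedness with the sign of the discriminant is that of \cite{HJX}, and so are the conclusions of Proposition \ref{prop:key}. Their displacement of a segment inside a ball is the closest precursor of our translation argument. For the whole space, the connectedness statement goes back to Auerbach's Problem 148 in the Scottish Book, which Rojas \cite{Rojas} solved by reduction to two variables. It is also related to the sign-changing criterion \cite[Theorem 4.5.1]{BCR}. Broken lines parallel to the axes are a standard device \cite{Ahlfors}. It is classical that the discriminant has a fixed sign on the cone of nonnegative forms and vanishes on its boundary; see \cite{Cuk} and \cite[Section 4]{Nie}. Our contribution is the shorter argument.

Section \ref{se:2} explains the argument on an example, and Section \ref{se:3} collects the elementary facts it needs. Section \ref{se:4} proves both forms of the criterion and deduces the correctness of the recursion in the algorithm \Proineq\ of \cite{HJX}. Section \ref{se:5} illustrates the hypotheses. The applications to optimization in \cite[Section 6]{HJX} are not treated here.

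\section{Main idea}\label{se:2}

\begin{ex}
Consider
\[
f(x,y,z)=z^2+2xz+2x^2+y^2 .
\]
Its discriminant with respect to $z$ is $-4P$, where $P=x^2+y^2$. Suppose we have checked that $P\ge0$ and that $f(1,0,z)=z^2+2z+2$ is positive. We want to conclude that another fibre, say $f(-1,1,z)$, is positive too.

Step 1. Join the two base points by the broken line
\[
(1,0)\to(-1,0)\to(-1,1).
\]
As we move along it, the fibre can lose positivity only by acquiring a multiple root, that is, at a zero of $P$. This broken line does contain such a zero, the origin.

Step 2. Translate the broken line by a small vector $(v_1,v_2)$. On the lines carrying the two new edges, $P$ becomes a quadratic with discriminant $-4v_2^2$ and $-4(v_1-1)^2$, respectively. Choose the vector so that neither vanishes. Then $P$ has only simple roots on these lines. Since $P\ge0$, none of these roots is real.

Step 3. The endpoints have moved only within small discs on which $P\ne0$. We therefore have a path from $(1,0)$ to $(-1,1)$ that avoids the zeros of $P$, and the fibre stays positive along it.
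\end{ex}

Step 2 works for any squarefree semi-definite polynomial in any number of variables. Each edge excludes only the zeros of one nonzero polynomial in the translation vector, so one vector serves all the edges.

\section{Preliminaries}\label{se:3}

Throughout, $K$ is a subfield of $\R$, possibly $\R$ itself, and factorizations are taken over $K$. If the coefficients lie in a subring of $\R$ with unique factorization, such as $\Z$, take $K$ to be its field of fractions. By Gauss's lemma this changes the nonconstant irreducible factors only by constants. Squarefree polynomials are nonzero by convention, and $\zero(g)$ is the set of real zeros of $g$.

\begin{defn}
A polynomial $g$ is \emph{semi-definite} on a set $A$ if $g\ge0$ on all of $A$ or $g\le0$ on all of $A$. The \emph{level} of a nonconstant polynomial is the largest $j$ such that $x_j$ occurs in it.
\end{defn}

\begin{defn}
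If $g=c_dt^d+\cdots+c_0$ has degree $d\ge1$ and roots $z_1,\ldots,z_d$, then $\lc(g,t)=c_d$ and
\[
\discrim(g,t)=c_d^{2d-2}\prod_{i<j}(z_i-z_j)^2 .
\]
\end{defn}

The discriminant is a polynomial in $c_0,\ldots,c_d$ with integer coefficients. It therefore commutes with any substitution that leaves $c_d$ nonzero.

\begin{defn}
A \emph{staircase} in $\R^m$ is a broken line $a_0\to a_1\to\cdots\to a_N$ each of whose edges is parallel to a coordinate axis.
\end{defn}

\begin{lem}\label{lem:dense}
Let $r\in\R[\xx_m]$ be nonzero and let $U\subseteq\R^m$ be open. Then $U\setminus\zero(r)$ is dense in $U$. Hence a polynomial that is nonnegative (or nonpositive) on $U\setminus\zero(r)$ is so on $U$.
\end{lem}

\begin{proof}
If $r$ vanished near a point, all its Taylor coefficients at that point would be zero. The second assertion follows by continuity.
\end{proof}

\begin{lem}\label{lem:stair}
Any two points of a connected open set $U\subseteq\R^m$ are joined by a staircase in $U$.
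\end{lem}

\begin{proof}
Being joined by a staircase in $U$ is an equivalence relation. Any two points of an open box contained in $U$ are equivalent, so the classes are open. As $U$ is connected, there is only one class.
\end{proof}

\begin{lem}\label{lem:simple}
Let $p\in K[\xx_m]$ be squarefree and $1\le i\le m$. Put $r_i=\lc(p,x_i)\discrim(p,x_i)$ if $x_i$ occurs in $p$, and $r_i=p$ otherwise. Then $r_i$ is a nonzero polynomial. If $a\in\R^m$ and $r_i(a)\ne0$, the restriction of $p$ to the line through $a$ parallel to the $x_i$-axis is nonzero and has no multiple root.
\end{lem}

\begin{proof}
If $x_i$ does not occur in $p$, the restriction is the constant $p(a)$. Otherwise, by Gauss's lemma, $p$ remains squarefree as a polynomial in $x_i$ over the field of rational functions in the other variables. This field has characteristic zero, so the roots of $p$ are distinct and $r_i\ne0$. If $r_i(a)\ne0$, the restriction has the same degree in $x_i$ and a nonzero discriminant.
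\end{proof}

\section{The criterion and its proof}\label{se:4}

\subsection{Notations}

As in \cite{HJX}, irreducible factors are normalized to be monic for a fixed monomial order. A monic polynomial $h$ is positive somewhere. To see this, choose weights $w_i$ for which the leading monomial of $h$ is strictly heavier than its other monomials, put $x_i=t^{w_i}$, and let $t\to+\infty$. For the lexicographic order, rapidly increasing weights will do; such weights exist for every monomial order \cite[Proposition 1.11]{Sturmfels}.

An \emph{odd factor} of a nonzero polynomial is an irreducible factor of odd multiplicity.

\begin{defn}[\cite{HJX}]\label{de:nproj}
Let $n\ge2$ and let $f=\sum_{j=0}^dc_j(\xx_{n-1})x_n^j\in K[\xx_n]$ be squarefree of level $n$, with $c_d\ne0$. Put
\[
c=c_d,\qquad D=\discrim(f,x_n).
\]
By Lemma \ref{lem:simple}, $cD\ne0$. The set $\Nproj_1(f,x_n)$ consists of the odd factors of $c$ and the odd factors of $D$; let $P$ be the product of its elements. Let $Q$ be the product of the other distinct irreducible factors of $cD$, and put $\Nproj_2(f,x_n)=\{Q\}$. Empty products equal $1$.
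\end{defn}

Thus $P$ is squarefree and
\begin{equation}\label{eq:zeros}
\zero(cD)=\zero(P)\cup\zero(Q).
\end{equation}
In \cite{HJX} the set $\Nproj_1(f,x_n)$ may also contain the constant $1$, which affects none of the statements below.

\subsection{The local and the global criterion}

\begin{prop}\label{prop:key}
Let $g\in K[\xx_m]$ be nonzero and semi-definite on a connected open set $U\subseteq\R^m$, and let $p$ be the product of the odd factors of $g$. Then $W=U\setminus\zero(p)$ is connected, and every odd factor of $g$ is semi-definite on $U$.
\end{prop}

\begin{proof}
Write $g=\lambda ps^2$ with $\lambda$ a nonzero constant. Then $p$ is semi-definite on $U\setminus\zero(s)$, and so on $U$ by Lemma \ref{lem:dense}. Let $r_1,\ldots,r_m$ be the polynomials attached to $p$ in Lemma \ref{lem:simple}.

Given $a,b\in W$, take a staircase $\Gamma\colon a=a_0\to\cdots\to a_N=b$ in $U$ (Lemma \ref{lem:stair}), and let its edge $a_{j-1}\to a_j$ be parallel to the $x_{i(j)}$-axis. Since $\Gamma$ is compact and $U$ and $W$ are open, there is $\varepsilon>0$ such that $\Gamma+v\subseteq U$ and $a+v,\,b+v\in W$ whenever $|v|<\varepsilon$. By Lemma \ref{lem:dense}, we can choose such a $v$ with
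\[
\prod_{j=1}^N r_{i(j)}(a_j+v)\ne0,
\]
because the left side is a nonzero polynomial in $v$. Then $p$ has only simple roots on the line carrying each edge of $\Gamma+v$. No such root lies in the open set $U$, since $p$ would change sign there. Hence $\Gamma+v\subseteq W$. The segments $a\to a+v$ and $b+v\to b$ also lie in $W$, by the choice of $\varepsilon$. So $W$ is connected.

An odd factor of $g$ divides $p$, so it has no zero in $W$ and therefore has constant sign there. By Lemma \ref{lem:dense} it is semi-definite on $U$.
\end{proof}

\begin{thm}[{\cite[Theorem 34]{HJX}}]\label{thm:local}
Let $f\in K[\xx_n]$ be squarefree of level $n\ge2$, and let $P,Q$ be as in Definition \ref{de:nproj}. Let $U\subseteq\R^{n-1}$ be a nonempty connected open set on which $Q$ has no zero. Then $f$ is semi-definite on $U\times\R$ if and only if
\begin{enumerate}
\item[\rm(1)] every element of $\Nproj_1(f,x_n)$ is semi-definite on $U$, and
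\item[\rm(2)] $f(\alpha,x_n)$ is semi-definite on $\R$ for some $\alpha\in U\setminus\zero(P)$.
\end{enumerate}
The ``only if'' part holds without the hypothesis on $Q$.
\end{thm}

\begin{proof}
Replacing $f$ by $-f$ changes neither $P$ nor $Q$. We may thus assume $f\ge0$ on $U\times\R$ when proving necessity, and $f(\alpha,x_n)\ge0$ when proving sufficiency. Put
\[
V=U\setminus\zero(cD),\qquad S=\{a\in V\mid f(a,t)\ge0\text{ for all }t\in\R\}.
\]
For $a\in S$, the polynomial $f(a,t)$ has degree $d$ and simple roots, and it does not change sign. Therefore
\begin{equation}\label{eq:fibre}
a\in S\quad\Longrightarrow\quad f(a,t)\text{ has no real root, $d$ is even, and }c(a)>0 .
\end{equation}

$\Longrightarrow$: Here $S=V$. Let $a\in V$, let $z_1,\ldots,z_d$ be the roots of $f(a,t)$, and put $\delta=\prod_{i<j}(z_i-z_j)$. By \eqref{eq:fibre}, complex conjugation permutes the roots by $d/2$ transpositions. So $\bar\delta=(-1)^{d/2}\delta$, and
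\[
(-1)^{d/2}D(a)=c(a)^{2d-2}|\delta|^2>0 .
\]
Thus $c$ and $D$ have constant signs on $V$, and they are semi-definite on $U$ by Lemma \ref{lem:dense}. Proposition \ref{prop:key}, applied to $c$ and to $D$, gives (1). Any point of the nonempty set $V$ satisfies (2). The hypothesis on $Q$ was not used.

$\Longleftarrow$: By \eqref{eq:zeros} and the hypothesis on $Q$, we have $V=U\setminus\zero(P)$. The squarefree polynomial $P$ is semi-definite on $U$ by (1), so $V$ is connected by Proposition \ref{prop:key}. The set $S$ contains $\alpha$, and it is closed in $V$ by continuity.

It is also open. Put $F_a(u,w)=\sum_{j=0}^dc_j(a)u^jw^{d-j}$. This form equals $w^df(a,u/w)$ if $w\ne0$, and $c(a)u^d$ if $w=0$. For $a\in S$ it is therefore positive on the unit circle, by \eqref{eq:fibre}. The circle is compact, so $F_b$ is positive on it for all $b$ near $a$. By homogeneity, $f(b,t)=F_b(t,1)>0$ for these $b$ and all $t\in\R$.

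Hence $S=V$, and $f\ge0$ on $U\times\R$ by Lemma \ref{lem:dense}.
\end{proof}

\begin{thm}[{\cite[Theorem 35]{HJX}}]\label{thm:global}
Let $f\in K[\xx_n]$ be squarefree of level $n\ge2$, and let $P,Q$ be as in Definition \ref{de:nproj}. Then $f\ge0$ on $\R^n$ if and only if
\begin{enumerate}
\item[\rm(1)] every element of $\Nproj_1(f,x_n)$ is nonnegative on $\R^{n-1}$, and
\item[\rm(2)] every connected component of $\R^{n-1}\setminus\zero(Q)$ contains a point $\alpha$ such that $P(\alpha)\ne0$ and $f(\alpha,x_n)\ge0$ on $\R$.
\end{enumerate}
\end{thm}

\begin{proof}
$\Longrightarrow$: By the ``only if'' part of Theorem \ref{thm:local} with $U=\R^{n-1}$, the elements of $\Nproj_1(f,x_n)$ are semi-definite on $\R^{n-1}$. They are monic, hence positive somewhere, which gives (1). The components in (2) are open, so (2) follows from Lemma \ref{lem:dense}.

$\Longleftarrow$: Let $U$ be a component and $\alpha\in U$ the point given by (2). By Theorem \ref{thm:local}, $f$ is semi-definite on $U\times\R$. Since $c(\alpha)\ne0$, the nonnegative polynomial $f(\alpha,x_n)$ is nonzero, so $f\ge0$ on $U\times\R$. Thus $f\ge0$ wherever $Q\ne0$, and Lemma \ref{lem:dense} gives $f\ge0$ on $\R^n$.
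\end{proof}

\begin{rem}
We did not need \cite[Theorem 29]{HJX}, which says that $U\setminus(\zero(g)\cap\zero(h))$ is connected when $g,h\in\R[\xx_m]$ are coprime and $U\subseteq\R^m$ is connected and open. The same translation proves it. For each $i$, B\'ezout's identity over the rational functions in the other variables gives, after clearing denominators, a nonzero polynomial $r_i=A_ig+B_ih$ in which $x_i$ does not occur. If $v$ is chosen as in Proposition \ref{prop:key} for these $r_i$, then $\Gamma+v$ contains no common zero of $g$ and $h$.
\end{rem}

\subsection{The correctness of the recursion in \Proineq}

The algorithm of \cite{HJX} uses two standard subroutines. One decides whether a polynomial in $\Q[t]$ is nonnegative, by real root isolation. The other takes a nonzero $Q\in\Q[\xx_m]$ and returns a finite set of rational points of $\R^m\setminus\zero(Q)$ that meets every connected component of this set; an open CAD does this \cite{Mc93,Str}. Neither subroutine plays any part in the proofs above.

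The sample points can be moved off the zeros of any nonzero $P\in\Q[\xx_m]$. Shrink a rational box around each point until interval evaluation shows that $Q$ has no zero in it. Then $P$ is nonzero at some point of any grid in the box with $\deg P+1$ values in each coordinate.

Given a monic $f\in\Q[\xx_n]$, the recursion runs the following tests for each odd factor $g$ of $f$, where $j$ is the level of $g$. It returns \textbf{true} exactly when all tests succeed.
\begin{enumerate}
\item If $j=1$, test $g\ge0$ directly.
\item If $j\ge2$, call the procedure on every element of $\Nproj_1(g,x_j)$.
\item If $j\ge2$, form $P$ and $Q$ for $g$. Compute sample points $\alpha\notin\zero(P)$ in all the components of $\R^{j-1}\setminus\zero(Q)$, and test $g(\alpha,x_j)\ge0$ for each of them.
\end{enumerate}

\begin{thm}
For a monic $f\in\Q[\xx_n]$, this procedure terminates, and it returns \textbf{true} if and only if $f\ge0$ on $\R^n$.
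\end{thm}

\begin{proof}
Each recursive call lowers the level, so the procedure terminates. Being monic, $f$ is a square times the product of its odd factors. So $f\ge0$ if all its odd factors are nonnegative. Conversely, if $f\ge0$, they are semi-definite by Proposition \ref{prop:key}, and nonnegative because they are monic. Finally, by Theorem \ref{thm:global} and induction on the level, the tests for an odd factor $g$ all succeed if and only if $g\ge0$.
\end{proof}

\section{Examples}\label{se:5}

The sufficiency proof in Theorem \ref{thm:local} uses three assumptions on the projection: condition (1), the condition $P(\alpha)\ne0$, and the hypothesis on $Q$. None of them can be deleted. In each example below, $U$ is the whole base space and the other two assumptions hold.

\begin{ex}
For $f=y^2-x$ we have $D=4x$, $P=x$ and $Q=1$. The fibre $f(-1,y)$ is positive, but $f(1,0)<0$. Here $P$ changes sign, and $\R\setminus\zero(P)$ is disconnected.
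\end{ex}

\begin{ex}
For $f=z^2-x^2-y^2$ we have $P=x^2+y^2\ge0$ and $Q=1$. The fibre $f(0,0,z)=z^2$ is nonnegative, but $f(1,0,0)<0$. Here the sample point lies on $\zero(P)$, and its fibre has a double root that splits into two real roots nearby.
\end{ex}

\begin{ex}
For $f=(y^2-x)\bigl((y-1)^2-x\bigr)$ we have $c=1$ and $D=16x^2(4x-1)^2$. Thus $P=1$ and $Q=x(x-\frac14)$. The fibre $f(-1,y)$ is positive, but $f(\frac19,0)=-\frac8{81}$. As $x$ increases through the zero $x=0$ of $Q$, two pairs of conjugate roots become real at once, so the discriminant keeps its sign.
\end{ex}

\end{document}
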